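# The Number of Evaluations Required to Minimize a Convex Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an unknown function belong to a finite-dimensional linear space of real analytic functions on a connected domain, and let the space contain the linear functions. It is shown that, for almost every such function, no algorithm using linear measurements can locate a local minimum exactly until it has determined the function up to a constant. This gives the exact number of function and gradient evaluations needed for finite termination on polynomials of degree $d$ in $N$ variables. For polynomials of fixed degree that are convex and well conditioned on a ball about the minimum, the number needed to reach a small accuracy $\epsilon$ is shown to be within constant factors of

$$\min\{\log(1/\epsilon),\ N+N\log\log(1/\epsilon)/\log N,\ N^{d-1}\}.$$

Arithmetic is exact and is not counted. The lower bounds hold for adaptive and randomized algorithms.

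**Introduction.** The algorithm of Bass [1] minimizes a positive definite quadratic in $N$ variables from $N+1$ gradients, with no line searches. Like the Davidon-Fletcher-Powell method [2], it does so by recovering the whole inverse second derivative matrix, although only the $N$ coordinates of the minimum are wanted. Two of the three test problems in [1] are quartics. For a quartic the disparity is much greater, since there are about $N^4/24$ coefficients. Must a terminating algorithm recover them all? How close can an algorithm come to the minimum without doing so?

In this paper, we answer both questions. Theorem 1 shows that termination requires recovery of the function up to a constant, for almost every member of any finite-dimensional linear space of analytic functions whose gradients span $R^N$ at each point of a connected domain. Theorem 2 gives the cost of every sufficiently small accuracy for well-conditioned convex polynomials, up to factors depending only on the degree. One of three familiar methods is always optimal in this sense: steepest descent, Newton's method with a reused difference matrix, or interpolation. This remains true if exact line searches are free, and if each evaluation may be replaced by any $N+1$ linear functionals of the objective, chosen one at a time.

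For quadratics and gradient evaluations, lower bounds of the right order are known; see Nemirovsky [3] and, for randomized algorithms, Braverman et al. [4]. Rabin [5] showed that about $N^2/2$ scalar products with single rows are needed to solve linear equations exactly. Lower bounds of the form $\log\log(1/\epsilon)$ are given in [6] for root-finding in one variable and in [7] for second-order minimization methods. Kerger [8] and Wu et al. [9] have recently obtained nearly sharp bounds for convex minimization from exact function values. The classes in [6]–[9] are infinite-dimensional, so those bounds do not apply to polynomials of a given degree. To our knowledge, the lower bounds below are new for $d\ge3$, and for general linear functionals they are new for $d=2$ as well. The algorithms that attain them are not new.

**Statement of the Problem.** Let $F$ be a finite-dimensional linear space of real analytic functions on a connected open set $D\subset R^N$. We assume that

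$$\{\nabla h(x):h\in F\}=R^N\qquad\text{for every }x\in D. \tag{1}$$

This holds whenever $F$ contains the linear functions.

A *measurement* of $f\in F$ is the exact value at $f$ of a linear functional on $F$. An *evaluation* is the pair $f(x),\nabla f(x)$, and so consists of $N+1$ measurements. At each stage, an *algorithm* either chooses a further measurement or stops and returns a point $z$. Its choices are Borel functions of the earlier results and, if it is randomized, of a random seed. There is no limit on arithmetic or storage.

Let $W_k$ be the subspace of $F$ on which the first $k$ functionals vanish. The functions consistent with the first $k$ results form the set $f+W_k$. If the algorithm stops after $m$ measurements, we put $W_k=W_m$ for $k>m$.

We shall use a standard property of Gaussian measures (see [10]). Give $F$ an inner product, let $f=f_0+\rho p$ with $p$ standard Gaussian in $F$, and let the algorithm be deterministic. Then, conditionally on the first $k$ results,

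$$f=\bar f+\rho\bar p,\qquad \bar f\text{ fixed},\quad \bar p\text{ standard Gaussian in }W_k. \tag{2}$$

This follows by induction, since the next measurement either is redundant or reveals the component of $\bar p$ in one direction fixed by the earlier results.

For $d\ge2$, let $C_d$ be the open set of polynomials of degree at most $d$ such that

$$\tfrac12I<\nabla^2f(x)<2I\quad\text{for }\|x\|\le1,\qquad \|\nabla f(0)\|<\tfrac18 .$$

Such an $f$ has a unique minimizer $x^*$ in the unit ball, and $\|x^*\|\le\frac14$. We write $G=\nabla^2f(x^*)$. A prime denotes the transpose, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros.

**Regular Points of a Space of Functions.** The *rank* of a subspace $W\subset F$ at $x$ is the dimension of $\{\nabla h(x):h\in W\}$. Call $x$ *regular* for $W$ if this rank takes its largest value on $D$ at $x$. The other points lie in the zero set of a nonzero analytic minor, and so form a null set. A local minimizer is *nondegenerate* if the second derivative matrix there is positive definite.

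LEMMA 1. *Let $V\subset W$ be subspaces of $F$, let $A$ be a translate of $W$ in $F$, and let $z$ be a point. For almost every $f\in A$, each nondegenerate local minimizer $x$ of $f$ that is regular for $W$ has the following properties.*

(1) *$x$ is regular for $V$.*

(2) *$x\ne z$, unless $W$ consists of constants.*

*Proof.* Let $a$ be the largest rank of $W$. If $a=0$, then $W$ consists of constants and there is nothing to prove. Let $a\ge1$, and let $x_1$ be a nondegenerate local minimizer of $f_1\in A$ that is regular for $W$.

Choose $u_1,\dots,u_a\in W$ with independent gradients at $x_1$. Complete $u=(u_1,\dots,u_a)$ to a system of coordinates on a coordinate box $Q$ about $x_1$. Since $a$ is the largest rank, the gradient of each $h\in W$ is a combination of the $\nabla u_i$ throughout $Q$. Hence, on $Q$, every member of $W$ is a function of $u$ alone.

The rank of $V$ at a point of $Q$ therefore depends only on $u$. By Fubini's theorem, the points of $Q$ that are not regular for $V$ are those with $u\in Z$, where $Z$ is a null set in $R^a$. If $z\in Q$, add the point $u(z)$ to $Z$.

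By the implicit function theorem, the pairs $(f,x)\in A\times Q$ near $(f_1,x_1)$ with $\nabla f(x)=0$ form the graph of an analytic map $x(f)$. Its derivative in the direction $h$ is $-H^{-1}\nabla h(x)$, where $H=\nabla^2f(x)$ is positive definite. Let $U$ have the columns $\nabla u_i(x)$. The derivatives of $f\mapsto u(x(f))$ in the directions $u_1,\dots,u_a$ form the matrix

$$-U'H^{-1}U, \tag{3}$$

which is nonsingular. Thus this map is a submersion, and the inverse image of $Z$ is null in $A$. Countably many such graphs cover all the pairs $(f_1,x_1)$ in question, and the lemma follows.

**Finite Termination.** We now apply Lemma 1 to the successive spaces $W_k$.

THEOREM 1. *Let $F$ satisfy Eq. (1), and let any algorithm be given. For almost every $f\in F$, the following holds with probability one. If the algorithm stops after $m$ measurements and returns a local minimizer of $f$, then $W_m$ consists of constants.*

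*Proof.* By Fubini's theorem we may fix the seed, and we may take $f$ standard Gaussian in $F$.

By Eq. (1), the pairs $(f,x)$ with $\nabla f(x)=0$ form a manifold of dimension $\dim F$. The critical values of its projection on $F$ are the functions having a stationary point with singular second derivative matrix. By Sard's theorem, almost surely all local minimizers of $f$ are nondegenerate. The nondegenerate minimizers lie on countably many analytic graphs over open subsets of $F$, so the events below are measurable.

Let the inductive hypothesis be that, almost surely, every local minimizer of $f$ is regular for $W_k$. For $k=0$, this is Eq. (1). Condition on the first $k$ results. They fix $W_k$, the translate $f+W_k$, and $W_{k+1}$. By Eq. (2), $f$ has a density on this translate. Part (1) of Lemma 1 then gives the hypothesis for $k+1$.

Finally, condition on results that cause the algorithm to stop at stage $m$. They fix $z$. If $W_m$ contains a nonconstant function, part (2) of Lemma 1 shows that almost surely $z$ is not a local minimizer. There are only countably many values of $m$, so the proof is complete.

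To count evaluations, we use the theorem of Alexander and Hirschowitz [11], [12]. Put $n=\binom{N+d}{d}-1$. On the polynomials of degree at most $d$, the functionals given by evaluations at $m$ general points have rank $\min\{m(N+1),n+1\}$, with the following exceptions, in which the rank is smaller:

$$d=2,\ \ 2\le m\le N;\qquad (N,d,m)=(2,4,5),\ (3,4,9),\ (4,3,7),\ (4,4,14).$$

General points can be taken real and in the unit ball, and no choice of points gives a larger rank. The least number of evaluations that can have rank $n+1$ is therefore

$$\nu(N,d)=\left\lceil\frac1{N+1}\binom{N+d}{d}\right\rceil,$$

except that $\nu(N,2)=N+1$, $\nu(2,4)=6$, $\nu(3,4)=10$, $\nu(4,3)=8$ and $\nu(4,4)=15$.

COROLLARY 1. *Let $d\ge2$. To find the minimizer exactly for every $f\in C_d$, it is necessary and sufficient to use $\nu(N,d)$ evaluations. The corresponding number is $n+1$ for function values alone, and $n$ for general measurements. An algorithm that uses fewer succeeds with probability zero for almost every $f$. For even $d$, the same holds for the class of polynomials of degree at most $d$ that are strongly convex on $R^N$.*

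*Proof.* The stated numbers suffice to determine $f$ up to a constant. Conversely, both classes have nonempty interior, and Theorem 1 applies to the space of all polynomials of degree at most $d$. If $W_m$ consists of constants, the functionals have rank at least $n$. If they include a function value, then $W_m=0$ and their rank is $n+1$.

**Approximate Minimization.** Corollary 1 leaves open how accurate a cheaper algorithm can be. From now on, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

THEOREM 2. *For each $d\ge2$ there is an $\epsilon_0>0$ with the following property. Let $N\ge2$, $0<\epsilon\le\epsilon_0$, and*

$$\Phi=\min\left\{\log\frac1\epsilon,\quad N+\frac{N\log\log(1/\epsilon)}{\log N},\quad N^{d-1}\right\}.$$

*Then:*

(1) *A deterministic algorithm returns a point within $\epsilon$ of $x^*$, for every $f\in C_d$, after at most $C\Phi$ evaluations.*

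(2) *Suppose an algorithm makes at most $m$ measurements and, for every $f\in C_d$, returns a point within $\epsilon$ of $x^*$ with probability at least $2/3$. Then $m\ge cN\Phi$. For even $d$, it is enough that the algorithm do so for the members of $C_d$ that are strongly convex on $R^N$.*

*In particular, the least number of evaluations lies between $c\Phi$ and $C\Phi$.*

*Proof of* (1). Starting from $0$, the step $x\mapsto x-\frac12\nabla f(x)$ multiplies $\|x-x^*\|$ by at most $\frac34$, and the iterates stay in the unit ball. This gives the first term of $\Phi$. Corollary 1 gives the third.

The second term is given by Shamanskii's method [13], [14]. By Markov's inequality for polynomials, applied on chords, $\nabla^2f$ has Lipschitz constant $C$ on the ball of radius $\frac34$. Suppose it is known that $\|x-x^*\|\le\eta$, where $\eta$ is below a sufficiently small constant. A bounded number of the preceding steps ensures this. Differences of gradients at $x$, with increment $\eta/\sqrt N$, give a matrix $B$ with $\|B-G\|\le C\eta$. Each step $y\mapsto y-B^{-1}\nabla f(y)$, starting from $x$, then multiplies the error by at most $C\eta\le\eta^{1/2}$.

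A cycle with $N$ such steps uses $2N$ evaluations and replaces $\eta$ by $\eta^{1+N/2}$. At most $1+C\log\log(1/\epsilon)/\log N$ cycles are needed. This proves (1).

The next four sections prove (2). For bounded $N$, it says only that one measurement is needed, which is clear for small $\epsilon_0$. We therefore take $N$ larger than a constant depending on $d$, and put $r=\lfloor N/4\rfloor$.

**A Random Polynomial.** Give the polynomials the inner product in which the monomials $x^\alpha/\sqrt{\alpha!}$ are orthonormal. It is invariant under orthogonal changes of variables, and $\partial_i$ is adjoint to multiplication by $x_i$. Let $S_j$ be the space of homogeneous polynomials of degree $j$. On $S_j$ we have $\sum_i x_i\partial_i=j$. It follows that the derivative in the direction $t$ satisfies $\|\partial_th\|\le\sqrt d\,\|t\|\|h\|$ when $h$ has degree at most $d$.

We take $F=S_1\oplus\cdots\oplus S_d$. Let $T_j(x)h\in S_j$ be the part of degree $j$ of $y\mapsto h(x+y)$, and identify $T_1(x)h$ with $\nabla h(x)$. Translation by $x$ is the operator $\sum_{i\le d}\partial_x^i/i!$. Hence, for $x$ in the unit ball, translation and the maps $T_j(x)$ have norms and Lipschitz constants at most $C$. Also,

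$$\frac{d}{d\theta}T_j(x+\theta t)h\Big|_{\theta=0}=\partial_t\big(T_{j+1}(x)h\big). \tag{4}$$

Let $p$ be standard Gaussian in $F$. Its part of degree $j$ is distributed as $(j!)^{-1/2}\sum g_{i_1\cdots i_j}x_{i_1}\cdots x_{i_j}$, with independent standard Gaussian coefficients. By the usual net argument, the norm of this multilinear form has mean square at most $CN$. Thus there is a random number $\xi$ such that, for all $x$,

$$\|\nabla p(0)\|\le\xi\sqrt N,\qquad \|\nabla^2p(x)\|\le\xi\sqrt N\,(1+\|x\|^{d-2}),\qquad E\xi^2\le C. \tag{5}$$

Let $f_0=\frac12\|x\|^2$, with $\|x\|^d/(2d^2)$ added if $d\ge4$ is even. Put

$$f=f_0+\rho p,\qquad \rho=\delta/\sqrt N .$$

By Eq. (5), we can fix $\delta=\delta(d)>0$ so that, with probability at least $0.9$, $f$ lies in $C_d$ and, for even $d$, is strongly convex on $R^N$.

Take an algorithm as in (2) of Theorem 2, made to stop after at most $m$ measurements on all inputs. For some fixed seed, the event that $f\in C_d$ and $\|z-x^*\|\le\epsilon$ has probability at least $0.6$. We work with this deterministic algorithm.

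For $f\in C_d$, we measure the remaining uncertainty about the gradient at the true minimizer by

$$\mu_k=\sigma_r\big(T_1(x^*)|_{W_k}\big).$$

The sequence $\mu_k$ is nonincreasing, and $1\le\mu_0\le C$. We shall repeatedly use the interlacing inequality

$$\sigma_i(L|_V)\ge\sigma_{i+l}(L)\qquad\text{if }V\text{ has codimension at most }l\text{ in the domain of }L. \tag{6}$$

Since $\|G\|<2$, the image of the unit ball of $W_k$ under $G^{-1}T_1(x^*)$ contains the ball of radius $\mu_k/2$ in some $r$-dimensional subspace. Denote such a subspace by $Y_k$.

LEMMA 2. *Let $\mu>0$ be fixed. If the event that $f\in C_d$ and $\mu_m<\mu$ has probability at most $0.1$, then $\epsilon\ge c\mu$.*

*Proof.* With probability at least $\frac12$, we have $f\in C_d$, $\|z-x^*\|\le\epsilon$ and $\mu_m\ge\mu$. If $\epsilon/\mu$ is sufficiently small, these imply

$$\|\nabla f(z)\|\le2\epsilon,\qquad \sigma_r\big(T_1(z)|_{W_m}\big)\ge\mu/2 .$$

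The second condition is decided by the results of the measurements. Given results that satisfy it, Eq. (2) shows that $\nabla f(z)$ has independent Gaussian components, in $r$ orthogonal directions, with standard deviations at least $\rho\mu/2$. A ball of radius $2\epsilon$ in $R^r$ has volume at most $(C\epsilon/\sqrt r)^r$. The first condition therefore has conditional probability at most

$$\big(C\epsilon/(\rho\mu\sqrt r)\big)^r\le(C\epsilon/\mu)^r .$$

This is less than $\frac12$ when $\epsilon/\mu$ is sufficiently small, a contradiction.

**A Bound from Bézout's Theorem.** We must show that $\mu_k$ cannot fall quickly. Roughly, suppose the gradient at $x^*$ were known far better in some directions than in others, while the second derivatives remained uncertain. Then the null space of $T_1(x^*)|_{W_k}$ would turn very rapidly as $f$ varied in $f+W_k$. The next lemma limits such turning.

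Its proof is a Kac-Rice computation [15], in which a bound on the number of zeros is used to bound an expectation. The device of moving along a sphere of independent Gaussian samples is used, for circles, by Kane [16].

LEMMA 3. *Let $f=\bar f+\rho\bar p$, with $\bar f\in F$ fixed and $\bar p$ standard Gaussian in a subspace $W$ of $F$. Let $J(x)$ be a matrix with $q$ rows, of rank $q$ for every $x$, whose entries are polynomials of degree at most $d$. Given $f\in C_d$, let $h$ be standard Gaussian in the null space of $J=J(x^*)$, and define $M:W\to R^q$ by*

$$Mv=(JJ')^{-1/2}\,(\partial_{Xv}J)(x^*)\,h,\qquad Xv=-\rho G^{-1}\nabla v(x^*).$$

*Put $M=0$ if $f\notin C_d$. Then, for $1\le s\le q$,*

$$E\,[\sigma_1(M)\cdots\sigma_s(M)]\le(d+1)^{N+q+2}.$$

*Proof.* Take independent standard Gaussian vectors $p_0,\dots,p_s$ in $W$ and $h_0,\dots,h_{q-s}$ in the domain of $J$. For unit vectors $\alpha\in R^{s+1}$ and $\beta\in R^{q-s+1}$, put

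$$f_\alpha=\bar f+\rho\sum\alpha_ip_i,\qquad h_\beta=\sum\beta_ih_i,\qquad Z(\alpha,\beta)=J(x^*(f_\alpha))\,h_\beta .$$

The map $Z$ is defined where $f_\alpha\in C_d$, which is an open subset of a product of spheres of total dimension $q$. All integrands below are taken to be zero elsewhere.

For any $y\in R^q$, a solution of $Z=y$ at which the derivative $DZ$ is nonsingular gives a nonsingular solution $(\alpha,\beta,x)$ of

$$\|\alpha\|^2=1,\qquad\|\beta\|^2=1,\qquad\nabla f_\alpha(x)=0,\qquad J(x)h_\beta=y,$$

because $\nabla^2f_\alpha(x)$ is invertible. These are $N+q+2$ equations in as many unknowns, each of degree at most $d+1$. By Bézout's theorem, they have at most $\Delta=(d+1)^{N+q+2}$ nonsingular solutions. The area formula now gives

$$\int|\det DZ|\,\phi(Z)\,d\alpha\,d\beta\le\Delta$$

for every probability density $\phi$ on $R^q$.

By rotational invariance of the Gaussian samples, the expectation of the integrand does not depend on $(\alpha,\beta)$. We compute it where $\alpha_0=\beta_0=1$. There $Z=Jh_0$, and the columns of $DZ$ are

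$$(\partial_{Xp_i}J)h_0\quad(1\le i\le s),\qquad Jh_i\quad(1\le i\le q-s).$$

Given $p_0$, write $h_0=h+J'(JJ')^{-1}Z$. Then $h$ is standard Gaussian in the null space of $J$ and is independent of $Z$. The density of $Z$ is continuous and equals $(2\pi)^{-q/2}\det(JJ')^{-1/2}$ at zero.

Let the support of $\phi$ shrink to zero. If $\omega_j$ is the area of the unit sphere of dimension $j$, Fatou's lemma gives

$$\omega_s\,\omega_{q-s}\,(2\pi)^{-q/2}\,E\,|\det(Mp_1,\dots,Mp_s,\eta_1,\dots,\eta_{q-s})|\le\Delta, \tag{7}$$

where the $\eta_i=(JJ')^{-1/2}Jh_i$ are standard Gaussian in $R^q$ and independent of each other and of the first $s$ columns.

Let $\gamma_j$ be the mean absolute determinant of a $j\times j$ standard Gaussian matrix, with $\gamma_0=1$. Given $M$, the mean volume spanned by $Mp_1,\dots,Mp_s$ is at least $\gamma_s\sigma_1(M)\cdots\sigma_s(M)$, as is seen by projecting on the first $s$ left singular vectors. The remaining columns contribute the factor $\gamma_{q-s}$. Finally,

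$$\gamma_j=2^{j/2}\pi^{-1/2}\,\Gamma\big(\tfrac{j+1}2\big),\qquad \omega_j=2\pi^{(j+1)/2}\big/\,\Gamma\big(\tfrac{j+1}2\big),$$

so that $\omega_j\gamma_j=2(2\pi)^{j/2}$. The left side of Eq. (7) is thus at least $4E[\sigma_1(M)\cdots\sigma_s(M)]$, which proves the lemma.

**Case when $d=2$.** Here we take $s$ proportional to $N$, so that the $s$th root of the bound in Lemma 3 is a constant.

LEMMA 4. *Let $d=2$. There is a constant $K_0>1$ such that, for $k\le r^2/4-N$, the event that $f\in C_2$ and $\mu_{k+r}<\mu_k/K_0$ has probability at most $e^{-N}$.*

*Proof.* Condition on the first $k$ results. For $\lambda>0$, apply Lemma 3 with $W=W_k$, $q=N$, and

$$J(x)=\big(T_1(x)|_W,\ \lambda I\big),$$

acting on $W\oplus R^N$. Fix $f\in C_2$ for the moment, and write $T=T_1(x^*)|_W$. Then

$$M=(TT'+\lambda^2I)^{-1/2}HX,$$

where $H$ is the second derivative matrix of the $W$-component of $h$.

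Let the columns of $U$ be orthonormal eigenvectors of $TT'$ for its $r$ smallest eigenvalues, and let $\theta=\sigma_{N-r+1}(T)$. Let the columns of $Y$ be an orthonormal basis of $Y_k$. The image under $X$ of the unit ball contains the ball of radius $\rho\mu_k/2$ in $Y_k$. Hence

$$\sigma_i(M)\ge\sigma_i(U'M)\ge\frac{\delta\mu_k}{2(\theta^2+\lambda^2)^{1/2}}\,a_i,\qquad a_i=\frac{\sigma_i(U'HY)}{\sqrt N}. \tag{8}$$

We next estimate the $a_i$, averaging over $h$ with $f$ fixed. The $W$-component of $h$ is centered Gaussian in $F$. Its covariance is at most $I$, and at least the orthogonal projection on the null space of $T$. That null space has codimension at most $k+N$ in $F$.

The linear map $v\mapsto U'(\nabla^2v)Y$, from $F$ to matrices with the Frobenius norm, has squared operator norm at most $2$. Its squared Hilbert-Schmidt norm is at least $r^2$, because $E(u'\nabla^2p\,y)^2=1+(u'y)^2$ for unit vectors $u,y$ and standard Gaussian $p$. Therefore

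$$E\sum_{i=1}^ra_i^2\ge\frac{r^2-2(k+N)}N\ge\frac{r^2}{2N}\ge\frac r{10}.$$

A standard Gaussian vector in $F$ can be obtained by adding an independent centered Gaussian vector to the $W$-component of $h$. Jensen's inequality and Eq. (5) thus give $Ea_1^2\le C_0$, for a constant $C_0\ge1$.

Take $s=\lfloor r/(20C_0)\rfloor$, which is at least $2$ for large $N$. Since $\sum a_i^2\le sa_1^2+ra_s^2$, we obtain $Ea_s^2\ge1/20$. By Jensen's inequality again,

$$E[a_1\cdots a_s]\ge Ea_s^s\ge20^{-s/2}.$$

Now average over $f$. Lemma 3 and Eq. (8) give

$$E\left[1_{f\in C_2}\left(\frac{\delta\mu_k}{9(\theta^2+\lambda^2)^{1/2}}\right)^s\right]\le3^{2N+2}.$$

Letting $\lambda\to0$, we find that the event that $f\in C_2$ and $\mu_k>K_0\theta$ has probability at most $3^{2N+2}(9/(\delta K_0))^s$. Since $s\ge cN$, this is at most $e^{-N}$ for a sufficiently large constant $K_0$. By Eq. (6), $\mu_{k+r}\ge\sigma_{2r}(T)\ge\theta$, and the lemma follows.

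Suppose $m\le r^2/4-N$, and apply Lemma 4 to the multiples of $r$ less than $m$. Outside an event of probability $Ne^{-N}\le0.1$, every $f\in C_2$ has $\mu_m\ge K_0^{-\lceil m/r\rceil}$. By Lemma 2, $\epsilon\ge cK_0^{-\lceil m/r\rceil}$. Whether or not $m\le r^2/4-N$, it follows for small $\epsilon_0$ that

$$m\ge c\min\{N\log(1/\epsilon),\ N^2\}. \tag{9}$$

This proves (2) of Theorem 2 for $d=2$. Every member of $C_2$ belongs to $C_d$ and is strongly convex on $R^N$, so Eq. (9) holds for every $d$.

**Case when $d\ge3$.** We may assume $m\le n$. For $f\in C_d$, define ellipsoids $B_j(k)\subset S_j$ by

$$B_j(k)=\{T_j(x^*)h:\ h\in W_k,\ \|h\|\le1,\ T_i(x^*)h=0\text{ for }1\le i<j\}.$$

They describe the uncertainty in the derivatives of order $j$ at $x^*$ when those of lower order are held fixed. The following two lemmas show that this uncertainty passes from each order to the one below it.

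LEMMA 5. *Let $K=\exp(CN^d)$, with $C$ sufficiently large. Outside an event of probability $0.1$, every $f\in C_d$ satisfies*

$$\partial_tB_{j+1}(k)\subset K\,B_j(k)\qquad\text{for all }k\ge0,\ \ 1\le j<d,\ \ t\in G^{-1}B_1(k). \tag{10}$$

*Proof.* Fix $k\le m$ and $j$, and condition on the first $k$ results. Let $L(x)$ be the restriction of $(T_1(x),\dots,T_j(x))$ to $W_k$, and write $L=L(x^*)$. Apply Lemma 3 with $s=1$ and $J(x)=(L(x),\lambda I)$. Here $q\le n$.

Let $R_\lambda$ be the supremum of

$$\|(LL'+\lambda^2I)^{-1/2}(\partial_{Xv}L)(x^*)\,w\|$$

over $v,w$ in the unit ball of $W_k$ with $Lw=0$, and let $R_\lambda=0$ if $f\notin C_d$. For such $w$, the vector $(w,0)$ is in the null space of $J$. The mean length of the image of a standard Gaussian vector under a linear map is at least $(2/\pi)^{1/2}$ times the norm of the map. Lemma 3 therefore gives

$$ER_\lambda\le2(d+1)^{N+n+2}.$$

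As $\lambda\downarrow0$, $R_\lambda$ increases to a limit $R$ satisfying the same bound. Since $n\le CN^d$, we may choose $K$ so that, with probability at least $0.9$, $R\le\rho K$ for all of the at most $(n+1)d$ pairs $(k,j)$.

Suppose this holds. Take $v,w$ as above and $t=G^{-1}\nabla v(x^*)$. The singular value decomposition of $L$ shows that $(\partial_tL)(x^*)w=L\tilde w$ for some $\tilde w\in W_k$ with $\|\tilde w\|\le K$. By Eq. (4) and $Lw=0$, this equation says

$$T_i(x^*)\tilde w=0\quad(1\le i<j),\qquad T_j(x^*)\tilde w=\partial_t\big(T_{j+1}(x^*)w\big).$$

This is Eq. (10).

Say that an ellipsoid in $S_j$ has *width $\tau$ in codimension $\kappa$* if it contains the ball of radius $\tau$ in a subspace of codimension at most $\kappa$. Equivalently, all but at most $\kappa$ of its $\dim S_j$ semiaxes are at least $\tau$. By Eq. (6), if $B_j(k)$ has width $\tau$ in codimension $\kappa$, then $B_j(k+l)$ has width $\tau$ in codimension $\kappa+l$.

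LEMMA 6. *Assume Eq. (10), and let $1\le j<d$. If $B_{j+1}(k)$ has width $\tau$ in codimension $\kappa$, then $B_j(k)$ has width $\mu_k\tau/(4K)$ in codimension $2d\kappa/r$.*

*Proof.* Choose orthonormal coordinates whose first $r$ axes span $Y_k$. Let $V\subset S_{j+1}$ be the subspace in the hypothesis, and let $\Pi$ be the orthogonal projection on its complement. Regard $\partial_i$ as a map from $S_{j+1}$ to $S_j$. Then

$$\sum_{i=1}^N\operatorname{tr}(\partial_i\Pi\partial_i')=\operatorname{tr}\Big(\Pi\sum_{i=1}^Nx_i\partial_i\Big)\le(j+1)\kappa\le d\kappa .$$

For some $i\le r$, the positive semidefinite operator $\partial_i\Pi\partial_i'$ therefore has trace at most $d\kappa/r$. At most $2d\kappa/r$ of its eigenvalues exceed $\frac34$.

Since $\partial_i\partial_i'=I+x_i\partial_i\ge I$ on $S_j$, all but at most $2d\kappa/r$ eigenvalues of $\partial_i(I-\Pi)\partial_i'$ are at least $\frac14$. Thus the image under $\partial_i$ of the unit ball of $V$ has width $\frac12$ in codimension $2d\kappa/r$. The lemma follows from Eq. (10), with $t$ equal to $\mu_k/2$ times the $i$th coordinate vector.

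*Proof of* (2) *of Theorem 2 for $d\ge3$.* Put $b=\lfloor r/(4d)\rfloor$, so that $br\ge cN^2$. If $(2d/r)^{d-2}m>br$, then $m\ge cN^d\ge cN\Phi$ and we are done. Assume the contrary, and let $f\in C_d$ satisfy Eq. (10). Fix $k\le m$.

For $w\in S_d$, the polynomial $h(x)=w(x-x^*)-w(-x^*)$ lies in $F$ and has norm at most $C\|w\|$. It satisfies $T_d(x^*)h=w$ and $T_i(x^*)h=0$ for $1\le i<d$. Membership of $h$ in $W_k$ imposes at most $k$ linear conditions on $w$. Hence $B_d(k)$ has width $c$ in codimension $k$.

Applying Lemma 6 a total of $d-2$ times, we find that $B_2(k)$ has width

$$\tau=c\,(\mu_k/4K)^{d-2}$$

in codimension $br$. For $k\le l\le k+br$, it follows that $B_2(l)$ has width $\tau$ in codimension $2br$.

By Lemma 6 once more, $B_1(l)$ has width $\mu_l\tau/(4K)$ in codimension $4db\le r$. Then $B_1(l+r)$ has this width in codimension $2r$. Since $N-2r\ge r$,

$$\mu_{l+r}\ge\mu_l\,\tau/(4K).$$

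Using this for $l=k,k+r,\dots,k+(b-1)r$ gives

$$\mu_{k+br}\ge\mu_k\,(\tau/4K)^b. \tag{11}$$

In particular, starting from $\mu_0\ge1$, all the $\mu_k$ are positive.

Let $\Lambda_k=\log(K^2/\mu_k)$. For large $N$, we have $\Lambda_k\ge\log K$ and $\Lambda_0\le N^{d+1}$. Also $\log(4K/\tau)\le C\Lambda_k$, so Eq. (11) gives

$$\Lambda_{k+br}\le(1+Cb)\Lambda_k\le N^2\Lambda_k .$$

Consequently $\log(1/\mu_m)\le N^{d+1+2\lceil m/(br)\rceil}$. By Lemmas 5 and 2,

$$\log\log(1/\epsilon)\le C(1+m/N^2)\log N. \tag{12}$$

If $\log\log(1/\epsilon)/\log N$ exceeds a sufficiently large constant, Eq. (12) gives

$$m\ge cN^2\left(1+\frac{\log\log(1/\epsilon)}{\log N}\right)\ge cN\Phi .$$

Otherwise $\Phi\le C\min\{\log(1/\epsilon),N\}$, and Eq. (9) gives $m\ge cN\Phi$. This completes the proof of Theorem 2.

**Examples.** Table 1 lists the counts of Corollary 1 for the dimensions of the test problems in [1]. They apply to an algorithm that must handle all strongly convex polynomials of the given degree. A particular test function may of course be easier.

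TABLE 1
*Evaluations Necessary and Sufficient for Termination*

| $N$ | Quadratics | Quartics |
|---|---|---|
| 2 | 3 | 6 |
| 3 | 4 | 10 |
| 10 | 11 | 91 |
| 20 | 21 | 506 |

An exact line search on a polynomial can be simulated with $d+1$ function values. An iteration consisting of one exact line search and one evaluation therefore amounts to at most $N+d+2$ measurements. Thus $c\Phi$ such iterations are still needed for accuracy $\epsilon$. At least $n/(N+d+2)$ are needed for termination, which for fixed $d\ge3$ is $(1-O(1/N))\,\nu(N,d)$.

Theorem 1 is a property of minima, and it fails for saddle points. Consider the linear space of functions

$$f(x,y)=y'Lx-b'y-a'x,\qquad x,y\in R^l,$$

with $L$ lower triangular. It satisfies Eq. (1) and has dimension $l(l+5)/2$. After the $l$ diagonal entries have been measured, each step of substitution in $Lx=b$ and $L'y=a$ takes one measurement. For nonsingular $L$, the stationary point is therefore found from $3l$ measurements. The proof breaks down at Eq. (3), since that matrix can be singular when $H$ is indefinite.

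Linearity of the class is also needed. If $N\ge2$ and $f(x)=\psi(\|x-a\|^2)$, where $\psi$ is an unknown function with positive derivative, then gradients at three noncollinear points locate $a$ without determining $\psi$. The termination result of Jacobson and Oksman [17] for homogeneous functions likewise concerns a nonlinear class.

**Conclusions.** In a linear class of analytic functions satisfying Eq. (1), a terminating algorithm must almost always recover the objective up to a constant. The recovery of the full matrix in [1] and [2] is an instance of this. For well-conditioned convex polynomials of fixed degree, steepest descent, Shamanskii's method and interpolation together attain the least possible number of evaluations, up to a constant factor, at every sufficiently small accuracy. Line searches, randomization and general linear measurements can improve only that factor.

The condition number is fixed in Theorem 2, and its constants depend on the degree. We have not determined the sharp dependence on either quantity.
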